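# Exact Constants and Unknown Corruption in Locally Private and Robust Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study mean estimation and multi-armed bandits (MABs) with heavy-tailed data under local differential privacy (LDP), when Huber corruption occurs before privatization (CTL), after it (LTC), or at both stages. Zhou and Zhang determined the minimax estimation error up to constants and the minimax regret up to logarithms. Their algorithms are told the corruption level, and they asked whether this is necessary. We first give a closed formula for the minimax estimation error, asymptotically exact up to a factor of two in the failure probability. We then show that the optimal orders of error and regret are attainable without knowing the level or the stage of corruption, with no burn-in and no logarithmic loss. Finally, we find the exact first-order price of not knowing the level. With $k$ bounded moments and $\gamma=1-1/k$, the corruption term is unchanged under CTL, while under LTC it must grow by the factor $(e^{\gamma\varepsilon}+1)/(e^\varepsilon+1)^\gamma$.

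## 1 Introduction

A bandit algorithm that learns from people seldom sees their feedback in its original form. Consider a news service that chooses stories according to reading time.

**Privacy.** Reading times reveal interests, so each device randomizes its measurement with an $\varepsilon$-LDP mechanism.

**Robustness.** Reading times may have only $k$ bounded moments. In addition, a fraction $\alpha$ of them may be forged, either on the device (Corruption-then-LDP, CTL) or in transit (LDP-then-Corruption, LTC).

Put $\gamma=1-1/k$. For $\varepsilon\le1$ and large $n$, Zhou and Zhang [ZZ24, Theorem 1] show that the minimax error for the mean, at confidence $1-\delta$, has order
$$
\Big(\frac{\alpha}{\varepsilon}\Big)^{\gamma}+\Big(\frac{\log(1/\delta)}{n\varepsilon^2}\Big)^{\gamma/2}\ \text{ under LTC},\qquad
\alpha^{\gamma}+\Big(\frac{\log(1/\delta)}{n\varepsilon^2}\Big)^{\gamma/2}\ \text{ under CTL}.
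$$
They deduce the minimax regret up to logarithms. For finite $k$, their truncation level is computed from $\alpha$ and from the stage of corruption. Their Appendix C.2 leaves open whether tight bounds are possible without $\alpha$. This leads to our question:

*What exactly does corruption cost under local privacy, and how much more does it cost when its level is unknown?*

**Our contributions.** The table gives the leading term of the optimal error as $n\to\infty$ and then $\alpha\to0$.

| | [ZZ24], $\alpha$ known | This paper, $\alpha$ known | This paper, $\alpha$ unknown |
|---|---|---|---|
| CTL | $\Theta(\alpha^\gamma)$ | $\alpha^\gamma$ | $\alpha^\gamma$ |
| LTC | $\Theta((\alpha/\varepsilon)^\gamma)$ | $(e^\varepsilon+1)^\gamma\big(\frac{\alpha}{e^\varepsilon-1}\big)^\gamma$ | $(e^{\gamma\varepsilon}+1)\big(\frac{\alpha}{e^\varepsilon-1}\big)^\gamma$ |

1. Theorem 1 gives the minimax error with its constant, jointly in the sample size and two corruption levels. The lower bound covers all sequentially interactive protocols. Depending on the parameters, either binary or ternary randomized response is optimal.

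2. Theorem 2 answers the open question. One protocol, with one bit per user, handles all corruption levels and both stages at every sample size. Its leading constant is the best possible.

3. Theorem 3 gives a bandit algorithm with optimal regret order that needs no information about the corruption. Its coefficient of $T$ is first-order optimal among all learners with sublinear regret on uncorrupted instances.

**Related Work.** The uncorrupted rate is due to Duchi et al. [DJW18]. Li et al. [LBY22] obtain mean-square rates under CTL, and [CSU21; CS23] study manipulation of private reports. Ng et al. [NBY26] treat federated privacy with contamination before privatization. Their rates hold up to logarithms, and they adapt to the contamination level for Gaussian data. Without privacy, Lepski-type methods adapt to that level up to constant factors [Lep91; JOR22].

Exact LDP constants are known for Gaussian means [KS25] and for unbiased estimation from bounded data [PYL27], both at high privacy and without corruption. The latter paper also uses random thresholds. A three-output mechanism for bounded data, whose form changes at $\varepsilon=\log2$, appears in [Zha+21]. We know of no earlier exact LDP constant for the heavy-tailed class, even without corruption.

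Our first theorem follows the modulus-of-continuity approach [Don94; RS20]. Its lower bound combines staircase mechanisms [KOV16] with Huber's censored likelihood ratios [Hub65]. Other borrowed tools are credited where they are used.

## 2 Problem Setup

Fix $k\in(1,\infty)$. Let $\mathcal P_k$ be the set of laws on $\mathbb R$ with $\mathbb E|X|^k\le1$, and let $\mu(P)$ be the mean of $P$. For $\varepsilon>0$ write
$$
\lambda=e^\varepsilon,\qquad q=\frac1{\lambda+1},\qquad c=\frac{\lambda+1}{\lambda-1}.
$$

**Definition 1** (Protocol). A channel $Q=(Q_x)_{x\in\mathbb R}$ into a standard Borel space is $\varepsilon$-LDP if $Q_x\le\lambda Q_{x'}$ for all $x,x'$. A protocol assigns such a channel to each user in turn, based on public coins and earlier reports. It is *single-channel* if all users have the same fixed channel.

**Definition 2** (Two-stage corruption). Let $\alpha_1,\alpha_2\in[0,1/2)$. The adversary knows $P$, the history and the current channel $Q$, and chooses laws $E$ and $F$. The next report has conditional law
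$$
(1-\alpha_2)\,Q\big[(1-\alpha_1)P+\alpha_1E\big]+\alpha_2F, \tag{1}
$$
where $Q[\nu]=\int Q_x\,\nu(dx)$. CTL is the case $\alpha_2=0$, and LTC is the case $\alpha_1=0$.

The minimax definitions in [ZZ24] use a single channel and fixed $E,F$. Our lower bounds hold there too, and Proposition 3 gives upper bounds in that model.

**Mean estimation.** The minimax error $\phi^*_\delta$ is the infimum of all $\phi$ for which some protocol and estimator on $n$ users satisfy $\mathbb P(|\widehat\mu-\mu(P)|>\phi)\le\delta$ for every $P\in\mathcal P_k$ and every adversary.

**Online MABs.** There are $K\ge2$ arms with laws $P_j\in\mathcal P_k$ and means $\mu_j$. In round $t$ the learner picks an arm $A_t$ and a channel, and receives a report with law (1) for $P=P_{A_t}$. The clean regret is $R_T=\mathbb E\sum_{t\le T}(\max_j\mu_j-\mu_{A_t})$.

**Notation.** Corruption enters our results through
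$$
a=(1-\alpha_2)\alpha_1+\frac{\lambda\alpha_2}{\lambda-1},\qquad b=\frac{\alpha_2}{\lambda-1},\qquad \kappa=(1-\alpha_1)(1-\alpha_2)=1-a+b .
$$
Put $r(M)=\frac1k(\gamma/M)^{k-1}$ and $M(p)=\gamma p^{-1/k}$, with $M(0)=\infty$. Young's inequality gives $|x|\le M+r(M)|x|^k$. Hence, for $P\in\mathcal P_k$ and $p>0$,
$$
\mathbb E(|X|-M)_+\le r(M),\qquad r(M(p))+p\,M(p)=p^\gamma. \tag{2}
$$
We write $\bar\Phi$ for the standard normal upper tail, $z_\delta=\bar\Phi^{-1}(\delta)$, and $C$ for absolute constants.

## 3 Mean Estimation

Let $\sigma_2=\frac{2\sqrt\lambda}{\lambda-1}$ and $\sigma_3=\frac{\sqrt{2\lambda+4}}{\lambda-1}$. Define
$$
\tau(z)=\frac1\kappa\min\Big\{a+b+\frac{\sigma_2z}{\sqrt n},\ \ a+2b+\frac{\sigma_3z}{\sqrt n}\Big\},\qquad \Psi(z)=\min\{1,\tau(z)\}^\gamma. \tag{3}
$$

**Theorem 1** (Known Corruption). *Let $\varepsilon,\delta,\alpha_1,\alpha_2$ depend on $n$ in any way such that $\limsup\varepsilon<\infty$, $\limsup\delta<1/2$ and $\log(1/\delta)/(n\varepsilon^2)\to0$. Then*
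$$
(1-o(1))\,\Psi(z_\delta)\le\phi^*_\delta\le(1+o(1))\,\Psi(z_{\delta/2}).
$$

*Remark* 1. The two sides are asymptotically equal whenever $\delta\to0$, and whenever corruption dominates sampling noise. For fixed parameters with $\alpha>0$, the error converges to $(\frac{\alpha}{1-\alpha})^\gamma$ under CTL and to $\min\{1,\frac{c\alpha}{1-\alpha}\}^\gamma$ under LTC.

The branches of (3) correspond to binary and ternary randomized response. The ternary branch is smaller exactly when $\alpha_2<(2\sqrt\lambda-\sqrt{2\lambda+4})\,z/\sqrt n$. Under CTL this means $\varepsilon>\log2$. Under LTC, enough corruption makes the binary mechanism optimal again.

**Theorem 2** (Unknown Corruption). *For all $\varepsilon>0$, $n\ge1$ and $\delta\in(0,1)$, there is a non-interactive one-bit protocol, depending only on $(k,\varepsilon,n,\delta)$, with the following property. For all $\alpha_1,\alpha_2$, all $P\in\mathcal P_k$ and every adversary, with probability at least $1-\delta$,*
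$$
|\widehat\mu-\mu(P)|\le a^\gamma+b^\gamma+(1-\kappa)+2\Big(c\sqrt{\tfrac{2\log(16/\delta)}{n}}\Big)^\gamma .
$$
*Conversely, fix $\varepsilon,\alpha_1,\alpha_2$ with $a\le1$. Any sequence of protocols that is consistent on uncorrupted data from $\mathcal P_k$ has error at least $a^\gamma+b^\gamma-o_{\mathbb P}(1)$ for some $P\in\mathcal P_k$ and some adversary.*

*Remark* 2. For $\varepsilon\le1$ we have $b\le a\le\alpha_1+2\alpha_2/\varepsilon$ and $c\le3/\varepsilon$. Also $1-\kappa\le\min\{a,1\}$, which is at most $a^\gamma$ and is $o(a^\gamma)$ as $a\to0$. So one protocol attains both rates of [ZZ24]. To first order, not knowing the corruption replaces $(a+b)^\gamma$ by $a^\gamma+b^\gamma$.

We begin with the lower bounds, proved in Appendix B.

**Proposition 1** (Lower Bounds).

*(i) For every $n$ and $\delta<1/2$, $\phi_\delta^*\ge\Psi(0)$. Under the assumptions of Theorem 1, $\phi^*_\delta\ge(1-o(1))\Psi(z_\delta)$.*

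*(ii) Let $a\le1$. Suppose a protocol has error at most $\rho$ with probability at least $1-\delta$ on every uncorrupted law in $\mathcal P_k$. Then for some $P\in\mathcal P_k$ and some adversary, its error is at least $a^\gamma+b^\gamma-\rho$ with probability at least $1-\delta$.*

**Key intuition behind the price of adaptation.** For any inputs $x,x'$, privacy makes $F=(\lambda Q_x-Q_{x'})/(\lambda-1)$ a probability measure. This is the decomposition of [KOV15], used for attacks in [CSU21]. With this $F$ and $E=\delta_x$, the law (1) equals
$$
Q\big[\kappa P+a\,\delta_x-b\,\delta_{x'}\big]. \tag{4}
$$
The adversary can therefore insert mass $a$ in one tail and delete mass $b$ from the other. An analyzer that must be accurate on clean data has to believe both changes, and pays for each separately. Under CTL, $b=0$ and no such deletion is possible.

We now turn to the upper bounds.

**Algorithm 1** Random-Threshold Protocol (parameter $\bar M>0$)

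1. **Public coins.** Draw $U_1,\dots,U_n$ independently and uniformly from $[-\bar M,\bar M]$.
2. **Binary mechanism.** On input $x$, user $i$ computes the bit $\mathbb 1\{x/U_i>1\}$ and flips it with probability $q$.
3. **Ternary mechanism (alternative to step 2).** User $i$ computes $\operatorname{sgn}(x)\mathbb 1\{|x|>|U_i|\}$. She sends it with probability $\frac\lambda{\lambda+2}$, and sends each other element of $\{-1,0,1\}$ with probability $\frac1{\lambda+2}$.
4. **Analyzer for known corruption.** Given reports $Z_i$, put $Y_i=2c\operatorname{sgn}(U_i)(Z_i-q)$ in the binary case and $Y_i=\frac{\lambda+2}{\lambda-1}Z_i$ in the ternary case. Return $\frac{\bar M}{\kappa n}\sum_iY_i$.
5. **Analyzer for unknown corruption.** Use the binary mechanism and return $\widehat\mu_+-\widehat\mu_-$, where
$$
\widehat m_\pm(M)=\frac{2c\bar M}{n}\sum_i(Z_i-q)\mathbb 1\{0<\pm U_i\le M\},\qquad
\widehat\mu_\pm=\inf_{0<M\le\bar M}\Big\{r(M)+\sup_{0<L\le M}\widehat m_\pm(L)\Big\}.
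$$

In step 5, the infimum limits the effect of inserted mass and the supremum limits the effect of deleted mass. The next result is proved in Appendix C.

**Proposition 2** (Upper Bounds).

*(i) Let $\tau=\tau(z_{\delta/2})$. If $\tau\ge1$, output $0$. Otherwise use step 4 with $\bar M=M(\tau)$ and the mechanism attaining the minimum in (3). Under the assumptions of Theorem 1, the error is at most $(1+o(1))\Psi(z_{\delta/2})$ with probability at least $1-\delta$, uniformly over $P$ and the adversary.*

*(ii) For all $n$, $\bar M$ and $x>0$, with probability at least $1-16e^{-2nx^2}$ the error of step 5 is at most*
$$
a^\gamma+b^\gamma+(1-\kappa)+2r(\bar M)+4c\bar Mx .
$$

Parts (i) of the two propositions give Theorem 1. Parts (ii) give Theorem 2, on taking $x=\sqrt{\log(16/\delta)/(2n)}$ and $\bar M=M(2cx)$ and using (2).

**Single-channel protocols.** Public coins can affect only the constants, as Appendix D shows.

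**Proposition 3** (Single Channel).

*(i) Theorem 1 holds for single-channel protocols if $\alpha_2\sqrt n/z_{\delta/2}$ tends to $0$ or to $\infty$. This includes every fixed choice of $\varepsilon,\delta,\alpha_1,\alpha_2$.*

*(ii) For each $\bar M\in\{1,2,4,\dots\}$ there is a single-channel protocol, independent of $\alpha_1,\alpha_2$, such that for every $x>0$, with probability at least $1-8e^{-2nx^2}$, its error is at most*
$$
\min\{2,\ 18a^\gamma+2\bar M^{1-k}+16c\bar Mx\}.
$$

Taking the least admissible $\bar M\ge(cx)^{-1/k}$ gives error at most $18a^\gamma+34(cx)^\gamma$. This answers the question of [ZZ24] in their own model as well.

## 4 Online MABs

**Theorem 3** (Online MABs). *For all $\varepsilon>0$ and $T\ge K$, a learner depending only on $(k,\varepsilon,K,T)$ satisfies, for all $\alpha_1,\alpha_2$, all instances and all adversaries,*
$$
R_T\le2\big(a^\gamma+b^\gamma+1-\kappa\big)T+C\,(c^2K)^{\frac{k-1}{2k}}\,T^{\frac{k+1}{2k}} .
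$$
*As $a\to0$, the coefficient of $T$ is optimal up to a factor $1+o(1)$ among learners with regret $o(T)$ on every uncorrupted instance. A single-channel learner attains the same bound with first term $36a^\gamma T$.*

The optimality claim is the following proposition, proved in Appendix E.

**Proposition 4** (Regret Lower Bound). *Fix $K,\varepsilon,\alpha_1,\alpha_2$ with $0<a<1$. If a learner, possibly depending on $T$, has regret $o(T)$ on every uncorrupted instance, then for some instance and adversary*
$$
\liminf_{T\to\infty}\frac{R_T}{T}\ge\frac{1-a}{1+a^\gamma}\cdot2(a^\gamma+b^\gamma).
$$

For the upper bound we combine our estimator with the MOSS index [AB09]. No exploration bonus for corruption is needed.

**Algorithm 2** Online MABs under Unknown Corruption (parameter $\Sigma>0$)

1. Pull each arm once. Put $H=T/K$ and $w_m=\sqrt{\max\{0,\log(H/m)\}/m}$.
2. In each later round, let $m_j$ be the largest power of two not exceeding the number of pulls of arm $j$. Let $\widehat\mu_{j,m}$ be the estimate from its first $m$ reports.
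3. Pull an arm maximizing $\widehat\mu_{j,m_j}+\Sigma w_{m_j}$, and then draw any public coin for that round.

**Proposition 5** (Regret Upper Bound). *Suppose that for all $m\ge1$, $x>0$, $P\in\mathcal P_k$ and all adversaries, the estimate from $m$ reports has error above $\theta+\Sigma x$ with probability at most $16e^{-2mx^2}$. Then Algorithm 2, which does not use $\theta$, has $R_T\le2K+2\theta T+C\Sigma\sqrt{KT}$.*

Appendix F proves this and deduces the upper bounds of Theorem 3.

**Comparisons to related work.** For $\varepsilon\le1$, Theorem 3 matches the order of the lower bound in [ZZ24, Proposition 3]. Their upper bound requires an input $\bar\alpha\ge\alpha$, and its linear term scales with $\bar\alpha$. It also has a factor $(\log T)^{\gamma/2}$ and an additive term $K\log T/\bar\alpha$. Removing the logarithm is the usual benefit of MOSS. The independence from $\alpha$ and the sharp coefficient come from the new estimator.

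## 5 Conclusion

The stage at which corruption occurs affects the optimal mechanism, and it decides whether ignorance of the corruption level has a first-order cost. Three constants remain undetermined. For fixed $\delta$ and non-negligible sampling noise, Theorem 1 leaves the gap between $z_\delta$ and $z_{\delta/2}$. We also have not optimized the sampling term in Theorem 2 or the sublinear term in Theorem 3.

## A Useful Facts

Let $S=\sum_{i\le n}(Y_i-\mathbb E[Y_i\mid\text{past}])$ for an adapted sequence $(Y_i)$.

- **Azuma–Hoeffding.** If each $Y_i$ lies in a fixed interval of length $L$, then $\mathbb P(|S|>nLx)\le2e^{-2nx^2}$.
- **Freedman** [Fre75]. If the increments are bounded by $B$ and their conditional variances sum to at most $V$, then $\mathbb P(|S|>y)\le2\exp(-y^2/(2V+2By/3))$.
- **Martingale CLT** [HH80, Chapter 3]. In a triangular array, if the increments are bounded by constants tending to $0$ and the sum of conditional variances tends to a constant $w^2$, then $S\Rightarrow N(0,w^2)$.
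- **DKW** [Mas90]. An empirical distribution function of $n$ i.i.d. variables is uniformly within $x$ of its mean with probability at least $1-2e^{-2nx^2}$.
- **Normal quantiles.** For $\delta\le1/2$, $z_\delta^2\le2\log(1/\delta)$, and the ratio of the two sides tends to $1$ as $\delta\to0$.

In the asymptotic arguments it suffices to treat subsequences along which $\delta$ converges and the relevant value of $\tau$ converges in $[0,\infty]$. We also use $\kappa>1/4$ and $\sigma_2,\sigma_3,c\asymp1/\varepsilon$ for bounded $\varepsilon$.

## B Proof of Proposition 1

For $s\ge0$ put
$$
G(s)=\min\{(\lambda+1)b+\sigma_2s,\ (\lambda+2)b+\sigma_3s\},
$$
so that $\kappa\tau(z)=(1-\alpha_2)\alpha_1+G(z/\sqrt n)$. Write $Q_xg=\int g\,dQ_x$ and $\operatorname{osc}g=\sup g-\inf g$.

**Step 1: An inequality for channels with three inputs.**

**Lemma 1.** *For every $\varepsilon$-LDP channel on $\mathcal X=\{+,0,-\}$, every bounded measurable $g$ and every $s\ge0$,*
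$$
G(s)\,(Q_+g-Q_-g)\le\alpha_2\operatorname{osc}g+2s\sqrt{Q_0g^2}. \tag{5}
$$

*Proof.* Take densities $f_x$ of $Q_x$ and let $f=\min_xf_x$. Privacy gives $f_x=f\cdot(1+(\lambda-1)\vartheta_x)$ with $\vartheta_x\in[0,1]$. Writing $\vartheta_x=\int_0^1\mathbb 1\{\vartheta_x>u\}\,du$, we obtain finite measures $\nu_J$ with
$$
Q_x=\sum_{J\subseteq\mathcal X}\lambda^{\mathbb 1\{x\in J\}}\nu_J .
$$
Let $\omega_J$ be the mass of $\nu_J$. Each $Q_x$ has mass one, so $\sum_{J\ni x}\omega_J$ does not depend on $x$. Equivalently, $\omega_{\{x\}}-\omega_{\mathcal X\setminus\{x\}}$ does not depend on $x$.

Subtract the smaller weight from both members of each of these three complementary pairs. What remains is a common weight on the three singletons or a common weight on the three doubletons. So $(\omega_J)$ is a nonnegative combination of indicators of the following families: $\{\emptyset\}$, $\{\mathcal X\}$, a pair $\{\{x\},\mathcal X\setminus\{x\}\}$, all singletons, and all doubletons.

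Each family defines a *basic channel*, which outputs its member $J$ with probability $\lambda^{\mathbb 1\{x\in J\}}/N$ for a normalizer $N$ independent of $x$. Thus $Q$ is a mixture of basic channels, each followed by the kernel $J\mapsto\nu_J/\omega_J$.

The left side of (5) is linear in $Q$ and the right side is concave. Replacing $g$ by its conditional mean given $J$ preserves the left side and does not increase the right side. It therefore suffices to check basic channels.

Those with $Q_+=Q_-$ are trivial. In each remaining one there are outputs $y,y'$ with
$$
D:=Q_+g-Q_-g=\frac{\lambda-1}{N}\big(g(y)-g(y')\big).
$$
Hence $NbD\le\alpha_2\operatorname{osc}g$. Cauchy–Schwarz gives $\sigma D\le2\sqrt{Q_0g^2}$, where
$$
\sigma=\frac{2N}{\lambda-1}\Big(\frac1{Q_0(y)}+\frac1{Q_0(y')}\Big)^{-1/2}.
$$

| Family | $N$ | $Q_0(y),Q_0(y')$ in some order | $\sigma$ |
|---|---|---|---|
| pair with $x=\pm$ | $\lambda+1$ | $1/N,\ \lambda/N$ | $\sigma_2$ |
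| singletons | $\lambda+2$ | $1/N,\ 1/N$ | $\sigma_3$ |
| doubletons | $2\lambda+1$ | $\lambda/N,\ \lambda/N$ | $\sqrt{2N\lambda}/(\lambda-1)\ge\sigma_2$ |

In every row $G(s)\le Nb+\sigma s$. This proves (5) when $D\ge0$, and the case $D<0$ is trivial. □

**Step 2: A least favorable corruption.** Let $z\ge0$ and $0<p\le\min\{1,\tau(z)\}$. Put $s=z/\sqrt n$, $\ell=p^{-1/k}$ and
$$
P_\pm=(1-p)\delta_0+p\,\delta_{\pm\ell}.
$$
These laws belong to $\mathcal P_k$ and have means $\pm p^\gamma$.

**Lemma 2.** *For every $\varepsilon$-LDP channel there are corruptions under which $P_\pm$ give report laws $(1\pm h)\Pi$, where $\Pi$ is a probability measure,*
$$
|h|\le(\lambda-1)p/2,\qquad \kappa(1-p)\int h^2\,d\Pi\le s^2 .
$$
*If $z=0$, then $h=0$.*

*Proof.* Write $Q_\pm=Q_{\pm\ell}$. Choose $E_\pm$ on $\{\ell,-\ell\}$ so that $O_\pm=(1-\alpha_1)P_\pm+\alpha_1E_\pm$ satisfy
$$
O_+-O_-=d\,(\delta_\ell-\delta_{-\ell}),\qquad d=\big((1-\alpha_1)p-\alpha_1\big)_+ .
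$$
Since $p\le\tau(z)$, we have $(1-\alpha_2)d\le G(s)$.

Write $(1-\alpha_2)Q[O_\pm]=(1\pm u)\Lambda$, where $\Lambda$ is the average of these two measures. Then
$$
\Lambda\ge\kappa(1-p)Q_0,\qquad 2u\Lambda=(1-\alpha_2)d\,(Q_+-Q_-).
$$
Privacy gives $|Q_+-Q_-|\le(\lambda-1)Q_x$ for each of the three inputs, so $|u|\le(\lambda-1)p/2$.

Let $I=\int u_+\,d\Lambda=\int u_-\,d\Lambda$. If $I\le\alpha_2/2$, take $\alpha_2F_\pm=2u_\mp\Lambda+(\alpha_2-2I)Q_0$. The two report laws then coincide.

Otherwise choose $t_1,t_2>0$ with $\int(u-t_1)_+\,d\Lambda=\int(-u-t_2)_+\,d\Lambda=\alpha_2/2$, and take
$$
\alpha_2F_-=2(u-t_1)_+\Lambda,\qquad \alpha_2F_+=2(-u-t_2)_+\Lambda .
$$
Let $g$ be $u$ clipped to $[-t_2,t_1]$. The report laws have half-difference $g\Lambda$ and average $\Pi\ge\Lambda$. So $h=g\,d\Lambda/d\Pi$ satisfies $|h|\le|u|$ and $\int h^2d\Pi\le\int g^2d\Lambda$. By the choice of $t_1,t_2$,
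$$
2\int g^2d\Lambda+\alpha_2(t_1+t_2)=2\int gu\,d\Lambda=(1-\alpha_2)d\,(Q_+g-Q_-g).
$$
This is nonnegative, so Lemma 1 bounds it by $\alpha_2(t_1+t_2)+2s\sqrt{Q_0g^2}$. Hence $\int g^2d\Lambda\le s\sqrt{Q_0g^2}$. This gives $h=0$ when $s=0$. Together with $\kappa(1-p)Q_0g^2\le\int g^2d\Lambda$, it gives the stated bound. □

**Step 3: Testing.** Let the adversaries apply Lemma 2 to each user's channel, and let $\mathbb P_\pm$ be the transcript laws. For a single-channel protocol these corruptions are fixed. If $\phi_\delta^*<p^\gamma$, then for some protocol the sign of $\widehat\mu$ tests $\mathbb P_+$ against $\mathbb P_-$ with both errors at most $\delta$. This forces
$$
1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le2\delta. \tag{6}
$$
For $z=0$ the transcript laws coincide, so $\phi^*_\delta\ge\Psi(0)$. Since $\tau(z_\delta)-\tau(0)\to0$, this proves (i) unless $\tau(z_\delta)\to0$.

In that case $\kappa\to1$. Fix $\xi\in(0,1)$ and take $z=(1-\xi)z_\delta$ and $p=\tau(z)\ge(1-\xi)\tau(z_\delta)$. Let $\bar{\mathbb P}$ be the transcript law when each report is drawn from its measure $\Pi$. Under $\bar{\mathbb P}$, the values $h(Z_i)$ are martingale differences with conditional variances $v_i\le v:=s^2/(\kappa(1-p))=o(1)$.

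After report $i$, append a random sign that is fair under $\bar{\mathbb P}$ and has mean $\pm\sqrt{v-v_i}$ under $\mathbb P_\pm$. This can only increase total variation. The likelihood ratios with respect to $\bar{\mathbb P}$ become $\prod_{i\le2n}(1\pm h_i)$. Here the $h_i$ are martingale differences bounded by some $\eta\to0$, and their conditional variances sum to exactly
$$
w^2=nv,\qquad w=(1-\xi+o(1))z_\delta .
$$

Put $S=\sum h_i$ and $V=\sum h_i^2$. Since $\log(1+y)\ge y-y^2/(2(1-\eta))$ for $|y|\le\eta$,
$$
1-\mathrm{TV}(\mathbb P_+,\mathbb P_-)\ge\bar{\mathbb E}\exp\Big(-|S|-\frac{V}{2(1-\eta)}\Big).
$$

If $z_\delta\to\infty$, Jensen's inequality bounds the right side below by
$$
\exp\Big(-w-\frac{w^2}{2(1-\eta)}\Big)=\delta^{(1-\xi)^2+o(1)},
$$
which eventually exceeds $2\delta$.

If $z_\delta\to z_*\in(0,\infty)$, put $w_*=(1-\xi)z_*$. Then $S\Rightarrow N(0,w_*^2)$. Also $V\to w_*^2$ in probability, because $\bar{\mathbb E}(V-w^2)^2\le\eta^2w^2$. The right side therefore tends to
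$$
\mathbb E\,e^{-w_*|N(0,1)|-w_*^2/2}=2\bar\Phi(w_*)>2\bar\Phi(z_*)=\lim2\delta .
$$

Both cases contradict (6). Hence eventually $\phi^*_\delta\ge(1-\xi)^\gamma\tau(z_\delta)^\gamma$. As $\xi$ is arbitrary, (i) follows.

**Step 4: Unknown corruption.** Assume $0<a\le1$, since $a=0$ is trivial. Then $\kappa-b=1-a\ge0$. By (4), for any $x,x',y$ the adversary can make
$$
P=\Big(1-\frac b\kappa\Big)\delta_y+\frac b\kappa\,\delta_{x'}\quad\text{produce the uncorrupted reports of}\quad P'=(1-a)\delta_y+a\,\delta_x, \tag{7}
$$
whatever channels are used.

Take $y=0$, $x=a^{-1/k}$ and $x'=-(b/\kappa)^{-1/k}$, omitting the atom at $x'$ if $b=0$. Both laws are in $\mathcal P_k$, and
$$
\mu(P')-\mu(P)=a^\gamma+(b/\kappa)^\gamma\ge a^\gamma+b^\gamma .
$$
The estimate is within $\rho$ of $\mu(P')$ with probability at least $1-\delta$. This proves (ii). □

## C Proof of Proposition 2

**Privacy.** Given $U_i$, each mechanism is randomized response with likelihood ratios at most $\lambda$.

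**Utility.** Put $\psi(u)=\mathbb P(X/u>1)$ and
$$
m_\pm(M)=\int_0^M\psi(\pm u)\,du=\mathbb E\min\{X_\pm,M\}.
$$
For the binary mechanism, (1) gives numbers $e,f\in[0,1]$, depending on the past and on $U_i$, such that
$$
\mathbb E[c(Z_i-q)\mid\text{past},U_i]-\kappa\psi(U_i)=(1-\alpha_2)\alpha_1e+c\alpha_2(f-q)\in[-b,a]. \tag{8}
$$

**Step 1: Bias with known corruption.** The case $\tau\ge1$ is immediate, so assume $\tau<1$. Let $(\beta,\sigma)$ be $(a+b,\sigma_2)$ for the binary mechanism and $(a+2b,\sigma_3)$ for the ternary one. Then
$$
\Big|\mathbb E[Y_i\mid\text{past}]-\kappa\,\frac{m_+(\bar M)-m_-(\bar M)}{\bar M}\Big|\le\beta .
$$
In the binary case this follows by averaging (8) over $U_i$. In the ternary case the score is unbiased for the symbol before randomization. The two stages of corruption therefore contribute at most $(1-\alpha_2)\alpha_1$ and $(\lambda+2)b$.

With $S$ as in Appendix A,
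$$
|\widehat\mu-\mu(P)|\le r(\bar M)+\frac{\bar M}\kappa\Big(\beta+\frac{|S|}n\Big).
$$
Fix $\xi>0$ and write $z=z_{\delta/2}$. By (2), the error is at most $(1+\xi)\tau^\gamma$ on the event
$$
|S|/n\le\sigma z/\sqrt n+\xi\kappa\tau. \tag{9}
$$
It remains to show that (9) eventually has probability at least $1-\delta$, along any sequence of laws and adversaries.

**Step 2: Fluctuations.** We have $|Y_i|\le2c$. If $\tau$ stays away from $0$, Azuma–Hoeffding gives $|S|/n=O(c\sqrt{\log(2/\delta)/n})=o(\tau)$ with probability at least $1-\delta$.

Suppose $\tau\to0$. Then $\alpha_1+\alpha_2\to0$ and $\mathbb P(|X|>|U_i|)\le1/\bar M\to0$. So the conditional law of $(U_i,Z_i)$ is uniformly $o(1)$-close in total variation to its law on the uncorrupted input $0$. Under that law $Y_i$ has mean $0$ and variance $\sigma^2$. Since $c=O(\sigma)$, every conditional variance is $(1+o(1))\sigma^2$.

As $\kappa\tau\ge\sigma z/\sqrt n$, failure of (9) implies $|S|>(1+\xi)\sigma z\sqrt n$. If $z\to z_*<\infty$, the martingale CLT shows that the probability of this event tends to $2\bar\Phi((1+\xi)z_*)<\lim\delta$. If $z\to\infty$, Freedman's inequality and $z/\sqrt n\to0$ bound it by $\delta^{(1+\xi)^2+o(1)}<\delta$. This proves (i).

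**Step 3: A deterministic lemma.**

**Lemma 3.** *Let $m,\widehat m$ and $r\ge0$ be functions on a set $\mathcal M\subset(0,\infty)$, and suppose $\nu-r(M)\le m(M)\le\nu$ on $\mathcal M$. Put $\widehat\nu=\inf_M\{r(M)+\sup_{L\le M}\widehat m(L)\}$, with all indices in $\mathcal M$. Then for every $M\in\mathcal M$,*
$$
\widehat\nu-\nu\le r(M)+\sup_{L\le M}(\widehat m-m)(L),\qquad \nu-\widehat\nu\le r(M)+\sup_{L\le M}(m-\widehat m)(L).
$$

*Proof.* For the first bound, use $M$ in the infimum together with $m\le\nu$. For the second, call its supremum $e$. The term of the infimum at $M'\le M$ is at least $r(M')+\widehat m(M')\ge\nu-e$. The term at $M'>M$ is at least $\widehat m(M)\ge\nu-r(M)-e$. □

**Step 4: Unknown corruption.** Realize $Z_i$ as $\mathbb 1\{V_i\le\mathbb P(Z_i=1\mid\text{past},U_i)\}$, with independent $V_i$ uniform on $[0,1]$. By (8), $Z_i^{\rm lo}\le Z_i\le Z_i^{\rm up}$, where
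$$
Z_i^{\rm lo}=\mathbb 1\Big\{V_i\le q+\frac{\kappa\psi(U_i)-b}c\Big\},\qquad Z_i^{\rm up}=\mathbb 1\Big\{V_i\le q+\frac{\kappa\psi(U_i)+a}c\Big\}.
$$
Both thresholds lie in $[0,1]$, since they are the report probabilities for $e=f=0$ and $e=f=1$. The triples $(U_i,Z^{\rm lo}_i,Z^{\rm up}_i)$ are i.i.d.

Consider the empirical frequency of $\{0<\pm U_i\le M,\ Z_i^\circ=y\}$ as a function of $M\le\bar M$. There are eight such functions, one for each sign, each $\circ\in\{{\rm lo},{\rm up}\}$ and each $y\in\{0,1\}$. Each is the empirical distribution function of a variable that equals $|U_i|$ when the sign and bit match, and $\bar M+1$ otherwise. By DKW, all eight are uniformly within $x$ of their means with probability at least $1-16e^{-2nx^2}$.

For a bit $Z$ we have $Z-q=(1-q)\mathbb 1\{Z=1\}-q\mathbb 1\{Z=0\}$. So on this event, for all $M\le\bar M$,
$$
-bM-2c\bar Mx\le\widehat m_\pm(M)-\kappa m_\pm(M)\le aM+2c\bar Mx .
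$$

By (2), Lemma 3 applies with $m=\kappa m_\pm$ and $\nu=\kappa\,\mathbb EX_\pm$. For $p\ge0$ and $M=\min\{\bar M,M(p)\}$, (2) also gives $r(M)+pM\le p^\gamma+r(\bar M)$. Use $p=a$ in the first bound of the lemma and $p=b$ in the second. With $\zeta=r(\bar M)+2c\bar Mx$, we get
$$
-b^\gamma-\zeta\le\widehat\mu_\pm-\kappa\,\mathbb EX_\pm\le a^\gamma+\zeta .
$$
Subtracting gives $|\widehat\mu-\kappa\mu(P)|\le a^\gamma+b^\gamma+2\zeta$. Since $|\mu(P)|\le1$, this proves (ii). □

## D Proof of Proposition 3

**Part (i).** Only the upper bound needs proof. The ternary analyzer does not use $U_i$, so users can draw it privately. For the binary branch there are two cases.

If $\alpha_2=o(z_{\delta/2}/\sqrt n)$, each user draws $U_i$ and appends its sign to her report. Appendix C applies with $\beta=(1-\alpha_2)\alpha_1+2c\alpha_2$. This exceeds $a+b$ by $c\alpha_2=o(\tau)$.

If $z_{\delta/2}/\sqrt n=o(\alpha_2)$, each user clips her input to $[-\bar M,\bar M]$, rounds it without bias to $\pm\bar M$, and flips the sign with probability $q$. Let $Y_i$ be $c$ times the reported sign. Step 1 of Appendix C holds with $\beta=a+b$. Azuma–Hoeffding gives $|S|/n=O(cz_{\delta/2}/\sqrt n)=o(c\alpha_2)=o(\tau)$ with probability at least $1-\delta$.

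**Part (ii).** We use the unary encoding of [WBLJ17] on a geometric grid. A user rounds her input without bias to a neighboring point $W$ of $\{0,\pm1,\pm2,\pm4,\dots\}$. For each grid point $g$ with $0<|g|\le\bar M$, she sends a conditionally independent bit $Z^g$ with mean $1/2$ if $W=g$ and mean $q$ otherwise. Relative to independent Bernoulli$(q)$ bits, the report has density in $[\frac{\lambda+1}{2\lambda},\frac{\lambda+1}2]$. So the channel is $\varepsilon$-LDP.

For $M\in\mathcal M=\{1,2,4,\dots,\bar M\}$ put
$$
\widehat m_\pm(M)=\frac{2c}n\sum_i\sum_{g\in\mathcal M,\,g\le M}g\,(Z_i^{\pm g}-q),\qquad m_\pm(M)=\mathbb E\big[W_\pm\mathbb 1\{W_\pm\le M\}\big].
$$
Since $0$ and $\pm M$ are grid points,
$$
0\le\mathbb EX_\pm-m_\pm(M)\le\mathbb E\big[X_\pm\mathbb 1\{X_\pm>M\}\big]\le M^{1-k}.
$$
Estimate $\mathbb EX_\pm$ as in Lemma 3 with $M^{1-k}$ in place of $r(M)$. Subtract the two estimates and project onto $[-1,1]$. The error is at most $2$, so we may assume $a\le1$.

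As in (8), the conditional mean of $2c(Z_i^g-q)$ lies in $\kappa\,\mathbb P(W=g)+[-2b,2a]$. It is therefore within $2a$ of $\mathbb P(W=g)$.

Let $M$ be the least element of $\mathcal M$ that is at least $a^{-1/k}$, or $\bar M$ if there is none. At $|g|=2^{-j}M$, apply Azuma–Hoeffding with $(j+1)x$ in place of $x$. We may assume $8e^{-2nx^2}<1$, and then the total failure probability is at most
$$
4\sum_{j\ge0}e^{-2n(j+1)^2x^2}\le8e^{-2nx^2}.
$$
Outside the failure event, for all $L\le M$,
$$
|\widehat m_\pm(L)-m_\pm(L)|\le M\sum_{j\ge0}2^{-j}\big(2a+2c(j+1)x\big)=M(4a+8cx).
$$
Lemma 3 bounds the total error by $2M^{1-k}+8aM+16cMx$. Finally, $aM\le2a^\gamma$ and $M^{1-k}\le a^\gamma+\bar M^{1-k}$. □

## E Proof of Proposition 4

In (7) take $y=-a^\gamma$, $x=a^{-1/k}$ and $x'=-(b/\kappa)^{-1/k}$, again omitting $x'$ if $b=0$. Both $k$-th moments are at most $1+a^{\gamma k}\le(1+a^\gamma)^k$. Dividing all points by $1+a^\gamma$ therefore gives $P,P'\in\mathcal P_k$. Since $1-b/\kappa=(1-a)/\kappa\ge1-a$,
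$$
\mu(P')=\frac{a^{1+\gamma}}{1+a^\gamma}>0,\qquad \mu(P)\le-\frac{1-a}{1+a^\gamma}\,(a^\gamma+b^\gamma).
$$

Give arm 1 the law $P$ and every other arm its reflection about $0$. By (7), the adversary can reproduce the transcript law of the uncorrupted instance in which arm 1 has law $P'$ and the other arms have its reflection.

Arm 1 is uniquely optimal in that instance, with a fixed positive gap. So the learner pulls it $T-o(T)$ times in expectation. In the true instance each such pull costs $2|\mu(P)|$. □

## F Proof of Proposition 5

Extend each arm's report sequence beyond time $T$ with uncorrupted reports. The set of laws (1) is convex, so this sequence obeys (1) conditionally on its own history and current channel. Hence
$$
e_{j,m}=\big(|\widehat\mu_{j,m}-\mu_j|-\theta\big)_+/\Sigma
$$
satisfies $\mathbb P(e_{j,m}>x)\le16e^{-2mx^2}$. Integrating gives, for $y\ge0$,
$$
\mathbb E(e_{j,m}-y)_+\le Cm^{-1/2}e^{-2my^2}. \tag{10}
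$$

Below, $m$ ranges over powers of two. Let $\star$ be an optimal arm and put $W=\sup_m(e_{\star,m}-w_m)_+$. By (10),
$$
\mathbb EW\le C\sum_mm^{-1/2}\min\{1,(m/H)^2\}\le CH^{-1/2}.
$$

Suppose arm $j$ is pulled after initialization with $m_j=m$. Comparing its index with that of $\star$ gives
$$
\mu_\star-\mu_j\le2\theta+\Sigma\Big(W+H^{-1/2}+w_m+(e_{j,m}-H^{-1/2})_+\Big).
$$
Each pair $(j,m)$ accounts for at most $m$ pulls. By (10),
$$
\sum_mm\Big(w_m+\mathbb E(e_{j,m}-H^{-1/2})_+\Big)\le\sum_{m\le H}\sqrt{m\log(H/m)}+C\sum_m\sqrt m\,e^{-2m/H}\le C\sqrt H .
$$
Initialization costs at most $2K$. Summing over rounds and using $T/\sqrt H=K\sqrt H=\sqrt{KT}$ proves the proposition. □

**Upper bounds of Theorem 3.** Put $\eta=c\sqrt{K/T}$. Then $T\eta^\gamma=(c^2K)^{\frac{k-1}{2k}}T^{\frac{k+1}{2k}}\ge K$.

Use step 5 of Algorithm 1 with $\bar M=M(\eta)$. By Proposition 2(ii), Proposition 5 applies with
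$$
\Sigma=4c\bar M,\qquad \theta=a^\gamma+b^\gamma+1-\kappa+2r(\bar M).
$$
By (2), $r(\bar M)\le\eta^\gamma$ and $\Sigma\sqrt{KT}=4T\eta\bar M\le4T\eta^\gamma$. This gives the first bound.

For a single channel we may assume $\eta\le1$, since regret never exceeds $2T$. Use Proposition 3(ii) with the least power of two $\bar M\ge\eta^{-1/k}$. Then Proposition 5 applies with $\theta=18a^\gamma+2\eta^\gamma$ and $\Sigma=16c\bar M$, and $\Sigma\sqrt{KT}\le32T\eta^\gamma$. This gives the second bound. □
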